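# Two-layer associative memories: the replica-symmetric capacity is out of reach

Claude

*Autonomous unpublished manuscript*

## Abstract

Storing associations in a two-layer linear network is a non-convex problem. Nevertheless, its capacity is known to agree at leading order with the replica-symmetric prediction. We determine how far this agreement extends. Let the hidden width be $\kappa d$, and let each input choose among $K$ outputs. For every $\kappa<1$, we prove that the true capacity is lower than the prediction by a relative amount $\Theta(1/\log K)$. With a bounded number of candidates, the prediction is therefore wrong at leading order. When all $p$ inputs compete for the same $p$ outputs, it overestimates the critical load by $\Theta(1/\log p)$. At full rank, the same prediction is attained. The obstruction is that a memory near the predicted capacity would have more ties between target and competitor scores than a low-rank matrix has degrees of freedom.

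## 1 Introduction

Linear associative memories are a basic model of factual recall in neural networks (Cabannes et al., 2024; Nichani et al., 2025). A matrix $W\in\mathbb R^{d\times d}$ must send each of $p$ random inputs to a vector that scores the correct output above its competitors. In a two-layer network of hidden width $\kappa d$, the rank of $W$ is at most $\kappa d$.

The leading-order capacity of this model is now understood. Giorlandino, Goldt and Maillard (2026), henceforth GGM, derived the threshold $p\log p/d^2=E_\kappa/2$ by the replica method, with $E_\kappa$ defined in (1) below. They proved it for a decoupled model in which each input has its own competitors, and proved achievability for shared outputs. With shared outputs, Barnfield et al. (2026) settled the case $\kappa=1$, and Lee et al. (2026) proved impossibility for $\kappa<1$.

The replica computation assumes replica symmetry, which is usually justified by convexity. For $\kappa<1$ there is no convexity, and GGM leave open why the assumption gives the right answer. Their computation can also be carried out with a finite number $K$ of candidates per input, and it then gives a much finer prediction. If replica symmetry held, this finer prediction would be correct too.

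**Our main contribution** is to prove that it is incorrect for every $\kappa<1$, and to find the order of the error.

1. **A lower bound.** No low-rank memory reaches the replica-symmetric capacity. The gap is at least a constant number of effective weights per association, uniformly in $K$ (Theorem 1(b)).
2. **A matching construction.** Nine additional effective weights per association always suffice, and no additional constant is needed at full rank (Theorem 1(a)).
3. **The mechanism.** The lower bound comes from counting ties, and the same count explains why the error disappears at leading order as $K\to\infty$ (Section 4).

Both bounds hold for shared and for decoupled outputs. They are consistent with all the theorems of GGM, and show that the exactness of replica symmetry found there depends on the limit $K\to\infty$.

### Further related work

**Capacity of linear memories.** The results quoted above locate the threshold up to a factor $1+o(1)$. At full rank, Barnfield et al. also conjecture a second-order term. The effect studied here is absent at full rank, and detecting it requires an additive precision of $O(1)$ in $d^2/p$.

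**Non-convex perceptrons.** Gordon's (1988) inequality often makes a replica-symmetric capacity a rigorous upper bound. Stojnic (2013) and Montanari et al. (2021) improve on this bound for the negative perceptron, and Vilucchio et al. (2025) give conditions for replica-symmetric formulas to hold in non-convex models. The idea of comparing contacts with degrees of freedom comes from the physics of jamming (Franz and Parisi, 2016; Franz et al., 2017). We turn this comparison into a proof for rank constraints.

**Gaussian equivalence.** We compare rank-one measurements with Gaussian ones, as Bandeira and Maillard (2025) do for ellipsoid fitting. Conditioning on a low-rank part of the matrix is an idea used by Misiakiewicz and Wen (2026), and related splittings appear in GGM and Lee et al. The last step of our construction is the sparse repair of Barnfield et al.

## 2 The two problems and their replica-symmetric capacity

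All embeddings have law $\mathcal N(0,I_d)$. Each input $e_\mu$, $\mu\in[p]$, has a list of outputs $u_{\mu1},\dots,u_{\mu K}$, of which the first is its target. The scores of $W$ form the $p\times K$ array
$$A(W)_{\mu\rho}=u_{\mu\rho}^\top We_\mu .$$
A *solution* is a matrix of rank at most $m=\lfloor\kappa d\rfloor$ with $A(W)_{\mu1}>A(W)_{\mu\rho}$ for all $\mu$ and all $\rho\ge2$.

**Original problem (OP).** There are $p$ independent inputs and $p$ independent outputs $u_1,\dots,u_p$. Here $K=p$, the target of $e_\mu$ is $u_\mu$, and its competitors are all the other outputs.

**Decoupled problem (DP$_K$).** All inputs and all $pK$ outputs are independent. We allow any sequence $2\le K\le d^2$. GGM study $K=p$.

**The prediction.** Let $X:[0,1]\to[0,2]$ be the quantile function of the quarter-circle density $\pi^{-1}\sqrt{4-x^2}$. Let $\mathcal C_K=\{z\in\mathbb R^K: z_1\ge z_\rho\ \forall\rho\}$, and set
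$$E_\kappa=\int_{1-\kappa}^1X(y)^2\,dy,\qquad \delta_K=\mathbb E\,\mathrm{dist}(h,\mathcal C_K)^2,\quad h\sim\mathcal N(0,I_K).\tag{1}$$
Thus $\delta_K$ is the statistical dimension of the polar cone (Amelunxen et al., 2014). One has $\delta_2=1/2$ and $\delta_K\sim2\log K$.

In the replica computation of GGM, the constraints enter through
$$\mathbb E_h\log\mathbb P_x\big(x+\sqrt{q/(1-q)}\,h\in\mathcal C_K\big),$$
where $x$ is an independent copy of $h$. As $q\to1$, this behaves as $-\delta_K/(2(1-q))$. GGM take $K=p$ and replace $\delta_p$ by $2\log p$. Without that replacement, their saddle-point equations give the **replica-symmetric capacity**
$$p\,\delta_K=E_\kappa d^2.\tag{2}$$
We take (2) as its definition; no replica argument is used below. One can read (2) as saying that the memory has $E_\kappa d^2$ effective weights and that each association consumes $\delta_K$ of them. The surplus per association is
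$$\Delta=\frac{E_\kappa d^2}{p}-\delta_K ,$$
and the predicted transition is at $\Delta=0$.

## 3 The gap to the replica-symmetric capacity

**Theorem 1.** *Fix $\kappa\in(0,1]$, consider (OP) or (DP$_K$), and let $d\to\infty$.*

*(a) If $\liminf\Delta>3(E_\kappa/\kappa-1)$, a solution exists with probability tending to one.*

*(b) If $\kappa<1$, there is a constant $c(\kappa)>0$, independent of $K$, such that no solution exists with probability tending to one whenever $\limsup\Delta<c(\kappa)$.*

The constant in (a) is below $9$, since $E_\kappa<4\kappa$, and it vanishes at $\kappa=1$. So (2) is attained in the convex case, and is missed as soon as the hidden layer is narrower than $d$ by a fixed fraction.

**Corollary 1 (Failure at leading order).** *Fix $K\ge2$ and $\kappa<1$. With probability tending to one, (DP$_K$) has no solution if*
$$\liminf \frac p{d^2}>\frac{E_\kappa}{\delta_K+c(\kappa)}.$$
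*This is strictly below the replica-symmetric value $E_\kappa/\delta_K$.*

**Corollary 2 (The models of GGM).** *Fix $\kappa<1$ and consider (OP) or (DP$_p$), with $\alpha=p\log p/d^2$ bounded. Put $\alpha_{\rm RS}=E_\kappa\log p/\delta_p$. There are constants $0<c<C$, depending only on $\kappa$, such that*
$$\mathbb P(\text{a solution exists})\longrightarrow\begin{cases}1&\text{if }\alpha\le\alpha_{\rm RS}-C/\log p,\\ 0&\text{if }\alpha\ge\alpha_{\rm RS}-c/\log p.\end{cases}$$

Both corollaries follow by solving for $p/d^2=E_\kappa/(\delta_K+\Delta)$. Theorem 1 is proved in Appendix A.

## 4 Mechanistic insights: too many ties

This section describes the proof informally.

At the replica-symmetric capacity, the scores of one input look like the projection of a Gaussian vector onto $\mathcal C_K$. The projection raises the target and lowers the strongest competitors until they meet. On average, exactly $\delta_K$ competitors end up tied with the target. By (2), there are $E_\kappa d^2$ ties in total.

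A matrix of rank $m$ has only $D=m(2d-m)\sim\kappa(2-\kappa)d^2$ degrees of freedom. The function $X$ is convex, with $X(0)=0$ and $\int_0^1X^2=1$. Hence
$$1-E_\kappa=(1-\kappa)\int_0^1X\big((1-\kappa)y\big)^2dy\le(1-\kappa)^3,$$
which gives
$$E_\kappa-\kappa(2-\kappa)\ge\kappa(1-\kappa)^2.\tag{3}$$
For every $\kappa<1$, the predicted memory thus satisfies more equations than it has unknowns.

A real memory must break a fixed fraction of these ties. The natural size of a gap is $\delta_K^{-1/2}$, and so is the Lagrange multiplier of a tie. Opening order $\delta_K$ gaps therefore costs order one per association, against a total cost of $\delta_K$. This gives the relative error $1/\log K$.

The difficulty is to show that approximate ties at this scale are also impossible. A count over all low-rank matrices loses a factor that diverges with $K$. We avoid the loss by showing that, near capacity, all solutions lie in a set of small Gaussian width.

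## 5 Outlook and open questions

Theorem 1 confines the transition to a bounded interval of positive values of $\Delta$. It does not show that the transition is sharp within this interval, and we have not optimised $c(\kappa)$. It also refutes the replica-symmetric formula without identifying the overlap distribution that replaces it. The analogy with jamming suggests full replica symmetry breaking near capacity. It would be interesting to know whether efficient algorithms reach the true threshold on this scale.

## A Proof of Theorem 1

### A.1 Setting

We write $\delta=\delta_K$ and $\zeta=(\log d)^{-2}$. The abbreviation w.h.p. means with probability tending to one. Unmarked norms are Euclidean or Frobenius norms. The constants $c,C$ may depend on $\kappa$, but never on $K$, $p$ or $d$.

**Items and matchings.** Item $\mu$ is the pair $(e_\mu,u_\mu)$ in (OP), and is $e_\mu$ together with its list in (DP$_K$). Items are independent. Deleting an item gives a smaller instance of the same problem and preserves solutions.

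A *comparison* is a pair $(\mu,\rho)$ with $\rho\ge2$. It involves the items containing $e_\mu$ and $u_{\mu\rho}$. A *matching* is a possibly empty set of comparisons involving disjoint items.

**The Gaussian model.** Let $G(W)_{\mu\rho}=\langle G_{\mu\rho},W\rangle$, where the $G_{\mu\rho}$ are independent standard Gaussian $d\times d$ matrices. Then $Z=p^{-1/2}\sum_\mu G_{\mu1}$ is also standard Gaussian.

Let $\mathcal M$ be the set of matrices of norm one and rank at most $m$, and let $T_m(Z)$ be the rank-$m$ truncated SVD of $Z$. Put
$$w(Z)=\max_{W\in\mathcal M}\langle Z,W\rangle=\|T_m(Z)\|,\qquad w=\mathbb E\,w(Z)\le d .$$
The function $w(\cdot)$ is 1-Lipschitz, so $w(Z)=w+O_{\mathbb P}(1)$.

**Organisation.** Section A.2 collects the tools. Sections A.3 and A.4 prove parts (a) and (b), each time starting with the Gaussian model. Section A.5 proves the two lemmas.

### A.2 Preliminaries

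Besides Gaussian concentration and the Poincaré, Sudakov and Hanson–Wright inequalities (see Vershynin, 2018), we use four known results.

**Gordon's inequalities** (Gordon, 1988; Thrampoulidis et al., 2015). Let $G$ be an $N\times n$ standard Gaussian matrix, and let $g\in\mathbb R^n$ and $h\in\mathbb R^N$ be independent standard Gaussian vectors. For compact $\mathcal K\subset\mathbb S^{n-1}$ and any $\mathcal Z\subset\mathbb R^N$,
$$\mathbb P(\exists x\in\mathcal K: Gx\in\mathcal Z)\le2\,\mathbb P\Big(\mathrm{dist}(h,\mathcal Z)\le\max_{x\in\mathcal K}\langle g,x\rangle\Big).\tag{4}$$
For closed convex $\mathcal Z$ and $R>0$,
$$\mathbb P(Gx\notin\mathcal Z\text{ for all }\|x\|\le R)\le2\,\mathbb P\big(\mathrm{dist}(Rh,\mathcal Z)\ge R\|g\|\big).\tag{5}$$
These are the min–max theorem and its convex converse, applied to the distance between $Gx$ and $\mathcal Z$.

**A rate in the quarter-circle law** (Bai, 1993). The expected singular value distribution of $Z/\sqrt d$ is within $O(d^{-c})$ of the quarter-circle law in Kolmogorov distance. Each singular value of $Z$ has variance at most one, so the empirical distribution is within expected Wasserstein distance $O(d^{-1/2})$ of its mean. Since $\|Z\|_{\rm op}\le3\sqrt d$ w.h.p., it follows that
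$$w^2=E_\kappa d^2+O(d^{2-c})\qquad\text{whenever } m=\kappa d+O(d^{0.99}).\tag{6}$$

**Sign patterns** (Warren, 1968; Alon, 1995). A family of $N\ge D$ polynomials of degree at most two in $D$ variables has at most $(16eN/D)^D$ sign patterns, zeros included.

**Sparse repair** (GGM, Lemma 7, rescaled). Let the embeddings have dimension $n\gg\log d$, let $\log p\asymp\log d$, and let $\ell\in\mathbb R^p$ be deterministic. W.h.p., every target score of $n^{-2}\sum_\nu\ell_\nu u_{\nu1}e_\nu^\top$ differs from the corresponding $\ell_\mu$, and every competitor score differs from zero, by at most
$$C\sqrt{\log d}\,\big(\|\ell\|_\infty/\sqrt n+\|\ell\|/n\big).\tag{7}$$
GGM state this for $K=p$. Adding unused competitors, or items of weight zero, covers our other values of $K$.

**Projection of one list.** For $h\sim\mathcal N(0,I_K)$, let $\tau$ be the unique solution of $\tau-h_1=\sum_{\rho\ge2}(h_\rho-\tau)_+$. Set
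$$\lambda_1=h_1-\tau,\qquad\lambda_\rho=(h_\rho-\tau)_+\quad(\rho\ge2),\qquad S=\{1\}\cup\{\rho:\lambda_\rho>0\},\qquad k=|S|-1 .$$
The vector $h-\lambda$ lies in $\mathcal C_K$ and equals $\tau$ on $S$. The vector $\lambda$ lies in the polar cone and is orthogonal to $h-\lambda$. Hence $h-\lambda$ is the projection of $h$, and $\delta=\mathbb E\|\lambda\|^2$. Write $\bar\tau=\mathbb E\tau\ge0$ and $v=\delta-\bar\tau^2\ge0$.

**Lemma 1 (One list).** *The following hold for all $K\ge2$.*

*(a) $\mathbb Ek=\delta$, $\ \mathbb Ek^2\le5\delta^2$ and $\mathbb E|S|^{-1}\le10/\delta$.*

*(b) $v\le3$.*

*(c) For every $a>0$, $\ \mathbb E\,\#\{\rho\ge2:0<\lambda_\rho\le a/\sqrt\delta\}\le7a\delta$.*

*(d) $0\le\delta_K-\delta_{K-j}\le2j\delta_K/(K-1)$ for $0\le j\le K-2$.*

*(e) For fixed $\epsilon\in(0,1)$, $\ \mathbb E\big(\sqrt{2(1-\epsilon)\log K}-\tau\big)_+^2=O(K^{-c_\epsilon})$ for some $c_\epsilon>0$. Moreover $\delta\ge1/2$, and $\delta\sim2\log K$ as $K\to\infty$.*

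The surplus $\Delta$ decreases with $p$. By (d), it does so in steps of size $o(1)$ in the range where it is bounded. By monotonicity of solvability, we may therefore assume that $\Delta$ converges to a finite positive limit. This limit exceeds $3(E_\kappa/\kappa-1)$ in part (a) of the theorem, and equals $c(\kappa)$ in part (b). Then
$$cd^2/\log d\le p\le2d^2,\qquad w^2/p=\delta+\Delta+o(1).$$

Let $\Lambda$ be the set of arrays in $\{0,\pm1\}^{p\times K}$ in which each input and each output occurs in at most two non-zero entries.

**Lemma 2 (Gaussian equivalence).** *Let $\mathcal S$ be a non-empty compact set of matrices with $\|V\|\le1$ and $\|V\|_{\rm op}\le d^{-1/4}$. Let $\emptyset\ne\Omega\subset\Lambda$ and $\psi:\Omega\to\mathbb R$. All three are deterministic. Define*
$$F(A)=\min_{V\in\mathcal S}\max_{\omega\in\Omega}\big[\langle\omega,A(V)\rangle+\psi(\omega)\big],$$
*and define $F(G)$ likewise. For $d$ large, uniformly in $\mathcal S,\Omega,\psi$, the following hold with probability at least $1-\exp(-d^{1.7})$.*

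*(a) $|F(A)-\mathbb EF(G)|\le d^{1.88}$.*

*(b) For every $V\in\mathcal S$ and every family of disjoint sets $\{\mu_j,\nu_j\}\subset[p]$, with $\mu_j=\nu_j$ allowed,*
$$\sum_j\big(\langle Ve_{\mu_j},Ve_{\nu_j}\rangle-\mathbf 1_{\mu_j=\nu_j}\big)\le d^{1.88}.$$

### A.3 Achievability for both problems

Put $\theta=\sqrt{2\cdot0.999\log p}$ in (OP), and $\theta=-\infty$ in (DP$_K$). We will also require each target score to exceed $\theta$. In (OP), this ensures that a newly added output disturbs few inputs. Steps 1–3 work for any $m=\kappa d+O(d^{0.99})$.

**1. The Gaussian model.** Let $\mathcal D$ be the closed convex set of arrays satisfying
$$z_{\mu1}\ge2\zeta+\max\big(\theta,\max_{\rho\ge2}z_{\mu\rho}\big)\qquad\text{for all }\mu .$$
Let $\mathcal S$ be the set of matrices of rank at most $m$ with $\|V\|\le1$ and $\|V\|_{\rm op}\le C_2/\sqrt d$, for a large constant $C_2$. We claim that w.h.p. some $V\in\mathcal S$ has $G(V)\in\mathcal D$.

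Let $\mathbf t$ be the unit array equal to $p^{-1/2}$ on the target entries and zero elsewhere. Let $P$ be the projection onto $\mathbf t^\perp$. We may write $G(W)=\langle Z,W\rangle\mathbf t+PG'(W)$, with $G'$ an independent copy of $G$.

Condition on $Z$, and put $T=T_m(Z)/w(Z)$. Let $\mathcal V$ be the space of matrices orthogonal to $T$ whose columns lie in the column space of $T$. It has dimension $md-1$. For $Y\in\mathcal V$, the matrix $T+Y$ has rank at most $m$, and $\langle Z,Y\rangle=0$. Therefore
$$G(T+Y)=w(Z)\mathbf t+Ph+PG'(Y),$$
where $h=G'(T)$ is independent of the restriction of $G'$ to $\mathcal V$.

Fix $0<\epsilon<\lim\Delta-3(E_\kappa/\kappa-1)$. Define $\varrho>1$ by $\varrho^{-2}=(\bar\tau^2+\epsilon)p/w^2$, and put $R=\sqrt{\varrho^2-1}$. Conditionally on $(Z,h)$, apply (5) to the map $PG':\mathcal V\to\mathbf t^\perp$ and the set
$$\mathcal Z=\{y\in\mathbf t^\perp:w(Z)\mathbf t+Ph+y\in\varrho\mathcal D\}.$$
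Write the auxiliary vector as $Ph'$. The array $\tilde h=(h+Rh')/\varrho$ is standard Gaussian. Form $\tau_\mu$ and $\lambda_\mu$ from its rows, and obtain $\tilde\lambda$ from $\lambda$ by subtracting $(\theta-\tau_\mu)_+$ from each target entry. The target entries of $\tilde h-\tilde\lambda$ are then $\max(\tau_\mu,\theta)$.

Take $y=RPh'-\varrho P\tilde\lambda$. The array $w(Z)\mathbf t+Ph+y$ equals $\varrho(\tilde h-\tilde\lambda)$ with all target entries raised by
$$\frac{w(Z)}{\sqrt p}-\frac\varrho p\sum_\mu\max(\tau_\mu,\theta).$$
By Lemma 1(e), the average of $\max(\tau_\mu,\theta)$ is $\bar\tau+o_{\mathbb P}(1/\log d)$. By the choice of $\varrho$, the increase exceeds $2\varrho\zeta$ w.h.p., so $y\in\mathcal Z$.

Next, the law of large numbers and Lemma 1(e) give
$$\|P\tilde\lambda\|^2\le\|\tilde\lambda+\bar\tau\sqrt p\,\mathbf t\|^2=p\,(v+o_{\mathbb P}(1)).$$
On the other hand,
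$$\frac{R^2}{\varrho^2}\|g\|^2=p\Big[\frac{\kappa}{E_\kappa}(v+\Delta-\epsilon)+o_{\mathbb P}(1)\Big].$$
Since $v\le3$, the second quantity is larger w.h.p. Hence $\mathrm{dist}(RPh',\mathcal Z)<R\|g\|$. By (5), w.h.p. some $Y\in\mathcal V$ with $\|Y\|\le R$ satisfies $G(T+Y)\in\varrho\mathcal D$.

Choose the $Y$ of minimum norm. Its conditional law is invariant under rotations of $\mathcal V$, so its direction is that of a standard Gaussian element of $\mathcal V$. Thus $\|Y\|_{\rm op}\le CR/\sqrt d$ w.h.p. Also $\|T\|_{\rm op}\le C/\sqrt d$. The matrix $V=(T+Y)/\varrho$ proves the claim.

**2. A solution on almost all items.** In (OP), treat $\theta$ as the score of an additional competitor, whose comparison with input $\mu$ involves only item $\mu$. Apply Lemma 2 to $\mathcal S$ and to the maximum, over matchings, of the sum of
$$2\zeta+\text{competitor score}-\text{target score}.$$
By Step 1, $F(G)=0$ w.h.p. Since $F(G)$ is $\sqrt{2p}$-Lipschitz, $\mathbb EF(G)\le Cd$. Hence $F(A)\le2d^{1.88}$ w.h.p.

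Let $V$ attain $F(A)$. A maximal matching among the comparisons with margin below $\zeta$ has at most $2d^{1.88}/\zeta$ elements. Delete their items. By Lemma 2(b) and the same maximality argument, deleting at most $2d^{1.88}/\zeta$ further items ensures that the remaining set $I$ satisfies
$$\langle Ve_\mu,Ve_\nu\rangle\le\mathbf 1_{\mu=\nu}+\zeta\qquad(\mu,\nu\in I).\tag{8}$$
In total, at most $d^{1.89}$ items are deleted, and all remaining margins are at least $\zeta$.

**3. Putting the items back.** Call $(I,V)$ admissible if $V\in\mathcal S$ and (8) holds. For $\mu\in I$, put
$$\ell^I_\mu(V)=\Big(\zeta+\max\big(\theta,\max_{\rho}A(V)_{\mu\rho}\big)-A(V)_{\mu1}\Big)_+ ,$$
where $\rho$ ranges over the competitors belonging to items of $I$. With $B=d^{0.02}$, define
$$\mathcal E(I,V)=\sum_{\mu\in I}\ell_\mu^I(V)+B\,(p-|I|).$$
Let $\mathcal E_*$ be the minimum over admissible pairs. Step 2 gives $\mathcal E_*\le d^{1.91}$. Let $\mathcal E_\nu$ be the minimum subject to $\nu\notin I$, attained at a pair $(I,V)$ chosen independently of item $\nu$.

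We add item $\nu$ to this pair. Work on the high-probability event that the outputs of the other items have norm at most $2\sqrt d$. Since $\|V\|_{\rm op}\le C_2/\sqrt d$, Gaussian tail bounds show that, except with probability $e^{-c\log^2d}$, condition (8) persists and every new score has absolute value at most $\log d$. The new term $\ell_\nu$ is then $O(\log d)$.

In (DP$_K$) the old terms do not change. In (OP) their sum grows by at most $N\log d$, where $N=\#\{\mu\in I:u_\nu^\top Ve_\mu>\theta\}$. By (8), a sum of $j$ of these scores has variance at most $j(1+j\zeta)$. For fixed $j$ and large $d$, therefore,
$$\mathbb E\binom Nj\le p^j\exp\Big(-\frac{j\theta^2}{2(1+j\zeta)}\Big)\le p^{0.002j}.$$
Taking $j=2000$ gives $\mathbb P(N\ge p^{0.003})=O(p^{-2})$.

A union bound now shows that, w.h.p., $\mathcal E_*\le\mathcal E_\nu-B/2$ for every $\nu$. Every global minimiser thus has the form $([p],\hat V)$. Put $\ell_\nu=\ell_\nu^{[p]}(\hat V)$. Deleting $\nu$ from this minimiser gives $\mathcal E_\nu\le\mathcal E_*-\ell_\nu+B$. We conclude that
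$$\|\ell\|_\infty\le d^{0.02},\qquad\|\ell\|_1\le d^{1.91},\qquad\|\ell\|\le d^{0.965}.$$

**4. Repair.** Reserve $n=\lceil d^{0.99}\rceil$ coordinates, and run Steps 1–3 on the other $d-n$ coordinates with rank $m-n$. By (6), this changes $w^2/p$ by $o(1)$.

The resulting weights $\ell$ are independent of the reserved coordinates. Use the sparse repair matrix on that block. Its error (7) is $O(d^{-0.02})=o(\zeta)$. The block-diagonal matrix has rank at most $m$, and every margin of input $\mu$ is at least $(\zeta-\ell_\mu)+\ell_\mu-o(\zeta)>0$. This proves Theorem 1(a). ∎

### A.4 Impossibility for both problems

For an array $z$, define the deficit of row $\mu$ by
$$\ell_\mu(z)=\max_{\rho\ge1}z_{\mu\rho}-z_{\mu1}\ge0 .$$
Adding a constant to a row does not change its deficit. The next proposition allows deterministic offsets $b$, which will later be the scores of the leading singular components of $W$.

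**Proposition 1 (Impossibility in the Gaussian model).** *For $\kappa<1$, there is $c_0=c_0(\kappa)>0$ with the following property. Suppose that $2\le K\le d^2$ and $0\le w^2/p-\delta\le c_0$. Let $b$ be a deterministic array whose rows sum to zero, with*
$$\Big|\sum_\mu b_{\mu1}\Big|\le d^{1.97},\qquad\sum_\mu\|b_\mu\|_\infty^2\le d^{3.5}.$$
*Then, for $d$ large, uniformly in $K$, $p$ and $b$,*
$$\mathbb P\Big(\min_{W\in\mathcal M}\sum_\mu\ell_\mu(G(W)+b)\le\frac{\zeta p}2\Big)\le e^{-\zeta^2p/16}.$$

*Proof.* The minimum is a $\sqrt{2p}$-Lipschitz function of $G$. By concentration about the median, it suffices to show that it exceeds $\zeta p$ w.h.p.

By (3), we can fix $\epsilon\in(0,1)$ with
$$(1-\epsilon)^3E_\kappa>\kappa(2-\kappa)+\epsilon .\tag{9}$$
Next, fix $M\ge4$ such that a standard normal variable lies in $[-(M-1)/2,(M-1)/2]$ with probability at least $1-\epsilon$. In Step 3 we choose $\eta\le1/(4M)$, with $1/\eta$ an integer, depending only on $\epsilon$ and $M$. Finally, set
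$$a=\epsilon/21,\qquad c_0=a\eta\epsilon/3,\qquad r=\eta/\sqrt\delta .$$
Let $N(z)$ count the *near-ties* of $z$: the pairs $(\mu,\rho)$, $\rho\ge2$, with $\ell_\mu(z)\le r$ and $|z_{\mu\rho}-z_{\mu1}|\le r$.

**1. An approximate solution has many near-ties.** We show that, w.h.p., every array $z=G(W)+b$ with $W\in\mathcal M$ and $\sum_\mu\ell_\mu(z)\le\zeta p$ satisfies
$$N(z)\ge(1-\epsilon)p\delta,\qquad\frac1p\sum_\mu z_{\mu1}\ge\sqrt\delta-\frac5{\sqrt\delta}.\tag{10}$$
Apply (4) to the set of arrays with total deficit at most $\zeta p$ that violate (10), shifted by $-b$. It then suffices to prove that, w.h.p. over $(g,h)$, (10) holds for every $z$ with total deficit at most $\zeta p$ and $\|h+b-z\|\le w(g)+1$.

Form $\tau_\mu,\lambda_\mu,S_\mu,k_\mu$ from the rows of $h$. Put
$$y=h-\lambda+b-z,\qquad\gamma_{\mu\rho}=\max_\sigma z_{\mu\sigma}-z_{\mu\rho}\ge0 .$$
Since $\langle\lambda,h-\lambda\rangle=0$ and the rows of $\lambda$ sum to zero,
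$$\|h+b-z\|^2=\|\lambda\|^2+2\langle\lambda,b\rangle+\|y\|^2+2\sum_{\mu,\,\rho\ge2}\lambda_{\mu\rho}\gamma_{\mu\rho}-2\sum_\mu|\lambda_{\mu1}|\,\ell_\mu(z).$$
Here $\|\lambda\|^2=p\delta+o_{\mathbb P}(p)$. The last sum is at most $2\|h\|_\infty\zeta p=o_{\mathbb P}(p)$. By exchangeability of the competitors, $\langle\lambda,b\rangle$ has mean $-\bar\tau\frac K{K-1}\sum_\mu b_{\mu1}=o(p)$. Its variance is at most $4\delta d^{3.5}=o(p^2)$.

The left-hand side is at most $p(\delta+c_0)+o_{\mathbb P}(p)$. Thus, w.h.p. and simultaneously for all such $z$,
$$\|y\|^2+2\sum_{\mu,\,\rho\ge2}\lambda_{\mu\rho}\gamma_{\mu\rho}\le2c_0p.\tag{11}$$

By Lemma 1(a,c) and Chebyshev's inequality, at least $(1-7a-o(1))p\delta$ pairs have $\lambda_{\mu\rho}>a/\sqrt\delta$. By (11), at most $c_0p\delta/(a\eta)$ of them have $\gamma_{\mu\rho}>r$. At most $\zeta p/r=o(p)$ rows have deficit above $r$. These rows contain $o(p\delta)$ of the pairs, by Cauchy–Schwarz and $\mathbb Ek^2\le5\delta^2$. Every remaining pair is a near-tie, which proves the first part of (10).

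For the second part, average $z_\mu$ over $S_\mu$:
$$z_{\mu1}+\ell_\mu(z)\ge\tau_\mu+\frac1{|S_\mu|}\sum_{\rho\in S_\mu}b_{\mu\rho}-\frac{\|y_\mu\|}{\sqrt{|S_\mu|}}.$$
Now sum over $\mu$. The contribution of $b$ has mean at most $d^{1.97}$ in absolute value, by exchangeability, and variance at most $d^{3.5}$. By Cauchy–Schwarz, (11) and Lemma 1(a), the contribution of $y$ is at most $(2c_0p\cdot11p/\delta)^{1/2}\le p/\sqrt\delta$. Lemma 1(b) gives
$$\bar\tau\ge\bar\tau^2/\sqrt\delta\ge\sqrt\delta-3/\sqrt\delta .$$
All other errors are $o_{\mathbb P}(p/\sqrt\delta)$, so (10) follows.

**2. Approximate solutions have a small cover.** We have $\sqrt\delta\le w/\sqrt p\le\sqrt\delta+1/\sqrt\delta$. The second part of (10) therefore places $W$ in
$$\mathcal L=\{W\in\mathcal M:\langle Z,W\rangle\ge w(1-7/\delta)\}.$$
Let $Z'$ be an independent copy of $Z$. Then
$$\delta^{-1/2}\sup_{W\in\mathcal L}\langle Z',W\rangle\le w(Z+\delta^{-1/2}Z')-w(1-7/\delta).$$
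The function $Z\mapsto\mathbb E_{Z'}w(Z+\delta^{-1/2}Z')$ is 1-Lipschitz with mean $w\sqrt{1+1/\delta}$, so w.h.p. it is at most $w(1+1/\delta)$. The Gaussian width of $\mathcal L$ is then at most $8d/\sqrt\delta$.

By Sudakov's inequality, $e^{Cd^2}$ balls of radius $\delta^{-1/2}$ cover $\mathcal L$. By a volume bound, each ball meets at most $e^{Cd^2}$ cubes of the grid of side $\delta^{-1/2}/d$.

Divide each cube into subcubes of side $r/d$. After choosing $m$ rows that span the others, a matrix of rank at most $m$ can be written as $\binom{I_m}{Y}Y'$, up to the order of the rows. This is a quadratic function of $D=m(2d-m)$ variables. Within a given cube, its subcube is determined by the signs of $d^2/\eta$ quadratic polynomials. Warren's bound shows that at most $2^d(16ed^2/(\eta D))^D$ subcubes are met.

Subcubes have diameter $r$. Hence $\mathcal L$ has an $r$-net $\mathcal N$, depending only on $Z$, with
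$$\log|\mathcal N|\le D\log(1/\eta)+Cd^2,\tag{12}$$
where $C$ is independent of $\eta$.

**3. An element of $\mathcal L$ has few near-ties.** We use Gaussian smoothing and a change of measure, as in the PAC-Bayesian method (Audibert and Catoni, 2011).

For a standard normal variable $g_0$, any $t\in\mathbb R$ and $0\le u\le\delta^{-1/2}$,
$$\mathbb P(t-u\le g_0\le t)\le Cu\sqrt\delta\,\big(\mathbb P(g_0>t)+1/K\big).\tag{13}$$
Indeed, this is immediate if $t\le2$ or $t-u\ge\sqrt{2\log K}$. Otherwise $t\le C\sqrt\delta$. The density on the interval is then at most $e^{tu}\le C$ times its value at $t$, and that value is at most $2t\,\mathbb P(g_0>t)$.

By (13), every Gaussian variable $x$ with standard deviation at least $1/2$ and arbitrary mean satisfies
$$\mathbb P(|x|\le Mr)\le C_1M\eta\,\big(\mathbb P(x>Mr)+1/K\big),$$
with $C_1$ universal. Put $\Gamma=\log\frac1{2C_1M\eta}$, which exceeds one for small $\eta$, and define
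$$\phi(x)=\Gamma\,\mathbf 1_{|x|\le Mr}-\mathbf 1_{x>Mr}.$$
Since $1-e^{-1}>1/2$, every such variable satisfies $\mathbb Ee^{\phi(x)}\le1+1/K$.

For $J\subset[p]$, put
$$\Phi_J(W)=\sum_{\mu\in J}\sum_{\rho\ge2}\phi\big(x_{\mu\rho}(W)\big),\qquad x_{\mu\rho}(W)=\langle G_{\mu\rho}-G_{\mu1},W\rangle+b_{\mu\rho}-b_{\mu1},$$
when $\|W\|\ge1/2$, and $\Phi_J(W)=0$ otherwise. Condition on the target matrices $G_{\mu1}$, which fixes $\mathcal N$. For fixed $W$, the variables $x_{\mu\rho}(W)$ are then independent, so $\mathbb Ee^{\Phi_J(W)}\le e^p$.

Let $\xi$ be an independent standard Gaussian matrix. Summing over $J$ and $\mathcal N$ and applying Markov's inequality gives, w.h.p.,
$$\log\mathbb E_\xi e^{\Phi_J(W_0+r\xi/d)}\le\log|\mathcal N|+5d^2\qquad\text{for all }J\text{ and all }W_0\in\mathcal N.$$
If $\|W-W_0\|\le r$, the laws of $W+r\xi/d$ and $W_0+r\xi/d$ have relative entropy at most $d^2/2$. The entropy inequality $\mathbb E_{\mathsf Q}f\le\log\mathbb E_{\mathsf P}e^f+\mathrm{KL}(\mathsf Q\|\mathsf P)$ and (12) now give
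$$\mathbb E_\xi\Phi_J(W+r\xi/d)\le D\log(1/\eta)+Cd^2\qquad\text{for all }J\text{ and all }W\in\mathcal L.\tag{14}$$

Take $W\in\mathcal L$, $z=G(W)+b$ and $J=\{\mu:\ell_\mu(z)\le r\}$. W.h.p., $\|G_{\mu\rho}-G_{\mu1}\|\le2d$ for all pairs. For $\mu\in J$, the variable $x'=x_{\mu\rho}(W+r\xi/d)$ is then Gaussian in $\xi$, with mean at most $r$ and standard deviation at most $2r$.

For $t,u\ge0$, one has $\mathbb P(g_0>t+u)\le e^{-u^2/2}\mathbb P(g_0>t)$. As $M\ge4$, this implies $\mathbb P(x'>Mr)\le\mathbb P(r<x'\le Mr)$. Thus
$$\mathbb E_\xi\phi(x')\ge(\Gamma-1)\,\mathbb P(|x'|\le Mr)\ge0 .$$
For a near-tie, the last probability is at least $1-\epsilon$. The event $\|W+r\xi/d\|<1/2$ has probability at most $e^{-d^2/2}$, so it changes the total expectation by at most one. Hence (14) gives
$$(\Gamma-1)(1-\epsilon)N(z)\le D\log(1/\eta)+Cd^2 .$$
Since $\Gamma=\log(1/\eta)-\log(2C_1M)$, we can choose $\eta$ so small that
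$$(1-\epsilon)N(z)\le D+\epsilon d^2.\tag{15}$$

**4. Conclusion.** We have $p\delta\ge w^2/(1+2c_0)\ge(1-\epsilon)w^2$. A matrix with total deficit at most $\zeta p$ would satisfy both (10) and (15). This gives $(1-\epsilon)^3w^2\le D+\epsilon d^2$, contradicting (6) and (9) for large $d$. ∎

*Proof of Theorem 1(b).* Take $c(\kappa)=c_0/2$, and assume $\Delta\to c_0/2$, as allowed by Section A.2. Define
$$L(z)=\max_{\text{matchings}}\ \sum_{(\mu,\rho)}(z_{\mu\rho}-z_{\mu1})\ge0 .$$
Every solution $W$ has $L(A(W))=0$.

**1. Separating the leading singular components.** Normalise a solution to have norm one, and write it as $H+V$. Here $H=Q\Sigma Q'^\top$ consists of its $\lceil\sqrt d\rceil$ leading singular components, so $\|V\|_{\rm op}\le d^{-1/4}$.

Round $Q$ and $Q'$ to $d^{-10}$-nets of orthonormal frames. Round the entries of $\Sigma$ down to multiples of $d^{-10}$. Project $V$ on both sides onto the new orthogonal complements, and shrink its norm to a multiple $\sigma$ of $d^{-10}$. This changes the solution by $O(d^{-9})$.

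W.h.p., all embeddings have norm at most $2\sqrt d$. A solution then yields a tuple $(Q,Q',\Sigma,\sigma)$ from a deterministic family of size $\exp(O(d^{1.5}\log d))$, such that $\|H\|\le1$, $\|H\|^2+\sigma^2\ge1/2$ and
$$F(A):=\min_{V\in\mathcal S}L(A(V)+b)\le1.\tag{16}$$
Here $b=A(H)$ and
$$\mathcal S=\{V:\operatorname{rank}V\le m,\ \|V\|=\sigma,\ \|V\|_{\rm op}\le d^{-1/4},\ Q^\top V=0,\ VQ'=0\}.$$
We discard tuples for which $\mathcal S$ is empty.

For a fixed tuple, $b$ and $(A(V))_{V\in\mathcal S}$ depend on orthogonal projections of the embeddings, so they are independent. Lemma 2 therefore applies conditionally on $b$.

**2. Properties of the offsets.** Put $n=\lceil d^{1.9}\rceil$. For a set $I$ of $p-2n$ items, restrict $b$ to the corresponding smaller instance and subtract the row means. Call the result $b^I$. W.h.p., for all tuples and all $I$,
$$\sum_\mu\|b_\mu\|_\infty^2\le Cd^3,\qquad\Big|\sum_{\mu\in I}b^I_{\mu1}\Big|\le d^{1.96},\qquad L(b)\ge cp\|H\|.\tag{17}$$

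The first bound follows from $\|b_\mu\|_\infty\le2\sqrt d\,\|He_\mu\|$, because the input matrix $E=[e_1,\dots,e_p]$ satisfies $\|E\|_{\rm op}\le Cd$ w.h.p.

For the second, let $Y_I$ be the matrix whose columns are the targets minus the means of their restricted lists. In (OP), it is a submatrix of the output matrix times a projection. In (DP$_K$), it is a submatrix of a single $d\times p$ Gaussian matrix. In both cases, w.h.p. $\|Y_I\|_{\rm op}\le Cd$ for all $I$. Given the outputs, the sum in (17) is centred Gaussian with variance $\|H^\top Y_I\|^2\le Cd^2$. The failure probability $\exp(-cd^{1.92})$ permits a union bound over the $\exp(O(d^{1.9}\log d))$ choices.

For the third, fix a matching of size $\lfloor p/2\rfloor$. Its score differences are independent and symmetric, with variance $2\|H\|^2$ and kurtosis at most nine. By the Paley–Zygmund inequality, each exceeds $\|H\|$ with probability at least $c$. Keep only those comparisons. A Chernoff bound gives failure probability $e^{-cp}$, which again permits a union bound.

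**3. The Gaussian value is large.** Fix $b$ satisfying (17). We show that $\mathbb EF(G)\ge d^{1.89}$.

If $\sigma<\zeta$, then $\|H\|\ge1/2$. Use a matching that attains $L(b)$. Since $d\le C\sqrt{p\log d}$,
$$\mathbb EF(G)\ge L(b)-\sigma d\sqrt{2p}\ge cp/4 .$$

Suppose instead that $\sigma\ge\zeta$. Each smaller instance has $p'=p-2n$ inputs and $K'$ candidates, where $K'=p'$ in (OP) and $K'=K$ in (DP$_K$). By Lemma 1(d), $w^2/p'-\delta_{K'}\to c_0/2$. By (17), the offsets $b^I/\sigma$ satisfy the hypotheses of Proposition 1.

There are at most $p^{2n}$ sets $I$, and $p^{2n}e^{-\zeta^2p'/16}\to0$. Thus, w.h.p., no $W\in\mathcal M$ makes all deficits of $G(W)+b/\sigma$ at most $\zeta/2$ on any of these instances.

It follows that $L(G(W)+b/\sigma)\ge n\zeta/2$ for all $W\in\mathcal M$. Otherwise, a maximal matching among the comparisons violated by more than $\zeta/2$ would have fewer than $n$ elements. Deleting its items, and further items to reach $2n$, would produce an instance of the excluded kind.

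Multiplying by $\sigma$ gives $F(G)\ge n\zeta^2/2$ w.h.p. Since $F(G)\ge0$, we obtain $\mathbb EF(G)\ge n\zeta^2/4\ge d^{1.89}$.

**4. Conclusion.** For each tuple, Lemma 2 shows that (16) and the bounds (17) for that tuple hold together with probability at most $\exp(-d^{1.7})$. There are only $\exp(O(d^{1.5}\log d))$ tuples. Hence w.h.p. no solution exists. ∎

### A.5 Technical lemmas

*Proof of Lemma 1.* Fix a set $S_0\ni1$, and let $\tau_0$ be the mean of $h$ on $S_0$. The event $S=S_0$ says that $h_\rho>\tau_0$ on $S_0\setminus\{1\}$ and $h_\rho\le\tau_0$ outside $S_0$. The centred restriction of $h$ to $S_0$ is independent of $\tau_0$ and of the other coordinates.

Given $S$, therefore, $\lambda$ is a $k$-dimensional standard Gaussian vector conditioned on a cone, and $\|\lambda\|^2\sim\chi_k^2$. Write $s=-\lambda_1=\sum_{\rho\ge2}\lambda_\rho$. The positive coordinates of $\lambda$ have density proportional to
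$$\exp\Big(-\frac{s^2}2-\frac12\sum_{\rho\ge2}\lambda_\rho^2\Big)\tag{18}$$
on the positive orthant. We use $\delta\ge\delta_2=1/2$, which follows from the monotonicity in (d).

(a) The chi-square law gives $\mathbb Ek=\delta$ and $\operatorname{Var}\|\lambda\|^2=\operatorname{Var}k+2\delta$. The gradient of $\|\lambda\|^2$ is $2\lambda$, so the Poincaré inequality gives $\operatorname{Var}\|\lambda\|^2\le4\delta$. Thus $\operatorname{Var}k\le2\delta$ and $\mathbb Ek^2\le5\delta^2$. Chebyshev's inequality gives $\mathbb P(k\le\delta/2)\le8/\delta$, whence $\mathbb E|S|^{-1}\le10/\delta$.

(b) We have $v=\operatorname{Var}s+\mathbb E\sum_{\rho\ge2}\lambda_\rho^2$. The gradient of $s=\tau-h_1$ has squared norm $1-1/|S|$, so $\operatorname{Var}s\le1$.

Given $S$ and $s>0$, the point $\pi=(\lambda_\rho/s)_{\rho\in S\setminus\{1\}}$ of the simplex has a density that decreases with $\|\pi\|$, by (18). The mean of $\|\pi\|^2$ is therefore at most its value $2/(k+1)$ under the uniform law. Since $\mathbb E[s^2\mid S]\le k$, the second term in $v$ is at most two.

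(c) By (18), each positive coordinate has a decreasing conditional density. Integration by parts shows that its value at zero is $\mathbb E[\lambda_\rho+s\mid S]\le2\sqrt k$. The expected count is at most $2a\delta^{-1/2}\mathbb Ek^{3/2}\le7a\delta$.

(d) Deleting competitors cannot increase the distance to the cone. For the other inequality, let $J$ consist of the last $j$ competitors, and let $f_\rho$ denote the coordinate vectors. Put
$$\xi=\sum_{\rho\in J}\lambda_\rho(f_\rho-f_1),\qquad\lambda'=\lambda-\xi .$$
The vector $\lambda'$ belongs to the polar cone of the shorter list and is orthogonal to $h-\lambda$. The squared distance for the shorter list is thus at least
$$2\langle\lambda',h\rangle-\|\lambda'\|^2=\|\lambda\|^2-\|\xi\|^2 .$$
Finally, $\|\xi\|^2\le2s\sum_{\rho\in J}\lambda_\rho$. By exchangeability, its mean is at most $2j\delta/(K-1)$.

(e) Put $t=\sqrt{2(1-\epsilon)\log K}$. If $\tau<t$, then $t-h_1>\#\{\rho\ge2:h_\rho>t+1\}$. For large $K$, this binomial count has mean at least $K^{\epsilon/2}$. Hence $\mathbb P(\tau<t)$ is polynomially small in $K$. Since $(t-\tau)_+\le t+|h_1|$, Cauchy–Schwarz proves the first claim.

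This gives $\delta\ge\bar\tau^2\ge(2-o(1))\log K$. Raising only the target shows that $\delta\le\mathbb E(\max_\rho h_\rho-h_1)^2\le(2+o(1))\log K$. ∎

*Proof of Lemma 2.* Replace $\mathcal S$ by a $d^{-10}$-net. This changes $\mathbb EF(G)$ by at most one. Except with probability $e^{-d^2}$, all embeddings have norm at most $d^2$, and then $F(A)$ and the sums in (b) also change by at most one. The logarithm of the number of pairs $(V,\omega)$ is now at most $x=Cd^2\log d$.

View $\omega$ as a matrix with rows indexed by inputs and columns by distinct outputs. Then $\|\omega\|_{\rm op}\le2$. Given the input matrix $E$, the process $\langle\omega,A(V)\rangle$ is centred Gaussian with covariance
$$\langle VE\omega,V'E\omega'\rangle .$$
The expectation of this covariance over $E$ is $\langle V,V'\rangle\langle\omega,\omega'\rangle$, which is the covariance of $\langle\omega,G(V)\rangle$.

As a quadratic form in $E$, the covariance has matrix $(\omega\omega'^\top)\otimes(V^\top V')$. This matrix has Frobenius norm at most $4\sqrt p\,d^{-1/4}$ and operator norm at most $4d^{-1/2}$. By the Hanson–Wright inequality and a union bound, except with probability $e^{-d^2}$, all entries of the two covariances differ by at most
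$$\gamma=C\big(\sqrt{px}\,d^{-1/4}+xd^{-1/2}\big)\le Cd^{7/4}\log d .$$
Now replace $\omega\omega'^\top$ by the matrix with ones at the positions $(\mu_j,\nu_j)$. The same estimate and union bound prove (b).

For (a), we follow the smoothing method of Chatterjee (2005). The function
$$f_\beta(Y)=-\frac1\beta\log\sum_V\Big(\sum_\omega e^{\beta(Y_{V\omega}+\psi(\omega))}\Big)^{-1}$$
approximates the min–max within $x/\beta$. The absolute values of its second derivatives sum to at most $4\beta$. Gaussian interpolation, with $\beta=\sqrt{x/\gamma}$, gives
$$\big|\mathbb E[F(A)\mid E]-\mathbb EF(G)\big|\le2\beta\gamma+2x/\beta\le Cd^{15/8}\log d .$$
All conditional variances are at most $2p+\gamma\le Cd^2$. Given $E$, the variable $F(A)$ is therefore a $Cd$-Lipschitz function of the outputs. It deviates from its conditional mean by more than $d^{15/8}$ with probability at most $2\exp(-cd^{7/4})$. Since $15/8<1.88$, this proves (a). ∎
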